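# Optimal Linear Gossip in Open Multi-Agent Systems: the Trade-off between Memory and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately $n$ agents can track the average of their i.i.d. values when they are replaced at Poisson times and have on average $\rho$ pairwise interactions per lifetime. We optimize over all anonymous, linear, time-invariant algorithms with bounded second moments that store $k$ variables per agent. On regular expanders we determine the optimal error up to constant factors, uniformly in $n$, $\rho$ and $k$. Relative to the variance of the average, it is the smaller of $1$ and
$$\frac1\rho\,\min_{0\le j\le k}\,(2j+1)(n\rho)^{1/(2j+1)},$$
with an additional term $\rho^{-1/2}$ if states may change only at events. The lower bound holds on every connected regular graph. On expanders with $\ln n\ll\rho\le n^{O(1)}$, linear algorithms thus reach the order of the information-theoretic limit if and only if $k=\Omega(\ln n)$. For all-to-all interactions, fixed $k$ and event-driven updates, we also find the exact asymptotic error and algorithms attaining it, outside the crossover window $n\asymp\rho^{k-1/2}$. The proofs rest on matrix-valued descriptors.

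## 1 Introduction

In an open multi-agent system, agents come and go while a computation is running. Even averaging then becomes a tracking problem. The value of each newcomer must spread, and the influence of each departed agent must fade although nobody announced its departure.

Two benchmarks are known for random replacements. Monnoyer de Galland, Martin, Gerencsér and Hendrickx [1] analyze pairwise gossip [4] exactly, by following two scale-independent *descriptors*. With $\rho$ interactions per lifetime and values of variance $\sigma^2$, the disagreement is of order $\sigma^2/\rho$. At the other end, Monnoyer de Galland and Hendrickx [2, 3] bound from below the error of every algorithm, even with identifiers and unlimited memory. For $\rho\ge\ln n$, their argument gives a mean square error of order at least $\sigma^2\ln n/(n\rho)$.

These benchmarks differ by a factor of order $n/\ln n$. The gap matters, because the average itself has variance $\sigma^2/n$: once $n\gg\rho$, gossip does worse than ignoring the data. How much the extra resources contribute is a question raised in [2]. We ask what the *best* gossip algorithm can do with a given number of variables.

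### 1.1 Contribution

We answer this question for anonymous, linear, time-invariant algorithms with bounded second moments, in systems of fixed size. As in [2, 3], the distribution of the values has a known mean. Section 2 defines the class and extends the descriptors of [1] to matrices.

In Section 3 we determine the optimal error up to universal constants and a factor equal to the inverse spectral gap of the network (Theorem 1). The agents must all interact at the same rate, with no partner accounting for more than half of that rate. On expanders there are three consequences.

- For fixed $k$, the relative error can tend to zero if and only if $n=o(\rho^{2k})$. Each variable multiplies the size of the system that can be averaged by about $\rho^2$.
- If $\ln n\ll\rho\le n^{O(1)}$, the order of the limit in [2, 3] is attained by a linear algorithm with local timers. Order $\ln n$ variables are necessary and sufficient for this.
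- Without timers, no number of variables brings the relative error below order $\rho^{-1/2}$.

In Section 4 we return to the setting of [1], with all-to-all interactions and updates at events only. For fixed $k$ we compute the optimal error including its constant, except when $n\asymp\rho^{k-1/2}$ (Theorem 2). This gives the whole transition curve at $n\asymp\rho^{2k}$, and an explicit algorithm that attains it.

### 1.2 Other works on averaging in open systems

The upper bound in Theorem 1 uses a cascade of proportional consensus filters [6]. This architecture, including a gossip version, is due to Franceschelli and Gasparri [5]; see [7] for an accelerated variant. We do not claim it as new. We bound its error under replacements uniformly in the number of stages, and prove that it is order-optimal in our class on expanders.

Stability of dynamic consensus in open networks is studied in [8], and quantized averaging in [9]. The tutorial [10] surveys dynamic consensus. Periodic restarts, as in [11], are time-varying and lie outside our class.

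For closed systems, Olshevsky and Tsitsiklis [12] prove a lower bound for algorithms with one variable and ask what further variables can bring. We know of no earlier memory-dependent lower bound for the averaging problem of [2, 3].

Two classical ideas enter the proofs: Turán's bounds on the growth of exponential sums [13], and the tridiagonal form of a stable filter with the associated evaluation of quadratic integrals [14, 15]. We prove the versions that we need.

## 2 System description and preliminaries

There are $n\ge8$ positions, each occupied by one agent. Agent $i$ has a value $x_i$. The values of all agents, past and future, are i.i.d. and independent of the event times. We normalize them to mean $0$ and variance $1$. The target is $\bar x=\frac1n\sum_i x_i$.

**Assumption 1.** The network is given by a symmetric, irreducible $n\times n$ matrix $W$ with zero diagonal, unit row sums and entries in $[0,\frac12]$.

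This covers the normalized adjacency matrix of any connected regular graph. *All-to-all* means $W_{ij}=1/(n-1)$ for $i\ne j$. We write $\gamma=\min\{1,1-\lambda_2(W)\}$, where $\lambda_2$ is the second largest eigenvalue.

### 2.1 Evolution of the system

Agent $i$ holds a state $z_i\in\mathbb R^{k+1}$, with coordinates $0,\dots,k$ and basis vectors $\mathbf e_0,\dots,\mathbf e_k$. Coordinate $0$ is its value $x_i$, and the others are its $k$ *variables*. A *linear algorithm* consists of real matrices $P,Q,F$ and vectors $b,c$. Events are triggered by independent Poisson clocks, and $\rho\ge1$.

(a) Each pair $\{i,j\}$ *interacts* at rate $\rho W_{ij}$. Then
$$z_i^+=P\,\frac{z_i+z_j}2+Q\,\frac{z_i-z_j}2,\tag{1}$$
and symmetrically for $j$. This is the general linear rule that treats both agents alike.

(b) Each agent is *replaced* at rate $1$. Its state is lost, and the newcomer, of value $x'$, starts from $bx'$. All agents are newcomers at time $0$.

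(c) Between events, $\dot z_i=Fz_i$.

The estimate of agent $i$ is $y_i=c^\top z_i$. Values cannot be overwritten, so
$$\mathbf e_0^\top P=\mathbf e_0^\top Q=\mathbf e_0^\top,\qquad \mathbf e_0^\top F=0,\qquad \mathbf e_0^\top b=1 .$$
The coefficients are otherwise arbitrary and may depend on $n,\rho,W$. They need not be positive or preserve sums. An algorithm is *event-driven* if $F=0$. A general one is called *timed*, since its agents must measure elapsed time.

An algorithm is *admissible* if the second moments of the states stay bounded. These moments solve an affine differential equation with constant coefficients, so their time averages then converge. For a function $\phi$ of degree two in the states, write $\langle\phi\rangle=\lim_{t\to\infty}\frac1t\int_0^t\mathbb E\phi$. The *error* is
$$\mathcal E=\Big\langle\sum_i(y_i-\bar x)^2\Big\rangle .$$
It is the mean square error of [2, 3] divided by the variance of $\bar x$. The trivial estimate $y_i=0$ has $\mathcal E=1$. We denote by $\mathcal E_k^{\rm tm}$ and $\mathcal E_k^{\rm ev}$ the infimum of $\mathcal E$ over admissible timed and event-driven algorithms with $k$ variables.

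**Remark 1.** Our lower bounds also cover linear updates drawn afresh at each interaction, from a law invariant under exchanging the two agents. One-way gossip with a random sender is an example. The conditional expectation of the state, given all event times and values, obeys (1) with averaged coefficients. By Jensen's inequality, its error is no larger.

### 2.2 Scale-independent quantities

Let $Z$ be the matrix with rows $z_i^\top$. Put
$$\Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad K=\tfrac12(I+W)-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \nu=1-\tfrac2n ,$$
so that $0\preceq K\preceq(1-\gamma/2)\Pi$. Our descriptors are the positive semidefinite matrices
$$S=\tfrac1n\,\mathbb E\,Z^\top\mathbf 1\mathbf 1^\top Z,\qquad M=\tfrac1n\,\mathbb E\,Z^\top Z,\qquad D=\tfrac2{n-2}\,\mathbb E\,Z^\top KZ .$$
They generalize the squared mean, the mean of squares and the disagreement of [1]. Each has $(0,0)$ entry equal to $1$. We also use
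$$\Sigma=\tfrac1n\,\mathbb E\,Z^\top(I+W)Z=\nu D+\tfrac2nS .$$
On every network, $M\succeq\frac\nu2D$. In the all-to-all case, $D=\frac1{n-1}\mathbb E\,Z^\top\Pi Z$ and $M=\frac{n-1}nD+\frac1nS$.

### 2.3 Evolution of the descriptors in expectation

Let $J=P-I$ and $H=F+\rho J-I$. Note that $\mathbf e_0^\top H=-\mathbf e_0^\top$. The next lemma is proved in Appendix A.

**Lemma 1.** On every network,
$$\dot S=HS+SH^\top+N,\qquad N=\rho J\Sigma J^\top+bb^\top+M.\tag{2}$$
For all-to-all interactions and $F=0$, put $\lambda_g=\frac{n\rho}{2(n-1)}$ and $\tilde P=I+\nu J$. Then also
$$\dot D=\lambda_g\Big(\tilde PD\tilde P^\top+QDQ^\top-2D+\tfrac{2\nu}nJSJ^\top\Big)+bb^\top+M-2D.\tag{3}$$

For plain gossip, (2) and (3) give the fixed point $D_{11}=1/(1+\lambda_g(1-\frac1{2n}))$, in agreement with [1].

From now on, unless stated otherwise, $S,M,D,\Sigma,N$ denote long-run time averages. They satisfy (2) and (3) with zero left-hand sides, and
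$$\mathcal E=\langle|\Pi Zc|^2\rangle+(c-\mathbf e_0)^\top S(c-\mathbf e_0).\tag{4}$$

## 3 The optimal error on general networks

### 3.1 Small disagreement forces a slow response

On a general network, $D$ does not obey a closed equation. It does satisfy an inequality whose constant is independent of the algorithm, the network and $k$. The proof is in Appendix A.

**Lemma 2.** Every admissible algorithm satisfies $HD+DH^\top\preceq18\rho D$.

Let $V$ be the range of $D$, with the Euclidean norm $|v|_V^2=v^\top D^+v$, where $D^+$ is the pseudoinverse. We use three elementary facts.

- If $ADA^\top\preceq R^2D$, then $AV\subseteq V$ and $\|A\|_V\le R$.
- We have $vv^\top\preceq R^2D$ if and only if $v\in V$ and $|v|_V\le R$.
- If $v\in V$, then $|c^\top v|\le\sqrt{c^\top Dc}\,|v|_V$.

In particular, $u=D\mathbf e_0$ satisfies $|u|_V=1$, $uu^\top\preceq D$ and $\mathbf e_0^\top u=1$.

**Lemma 3.** For an admissible algorithm, $V$ is invariant under $H$, and $H|_V$ is Hurwitz. Moreover,
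$$S\succeq\int_0^\infty e^{tH}Ne^{tH^\top}dt,\qquad \|e^{tH}\|_V\le3\sum_{j=0}^k\frac{(36\rho t)^j}{j!}.\tag{5}$$

*Proof.* By (2), $S=e^{tH}Se^{tH^\top}+\int_0^te^{t'H}Ne^{t'H^\top}dt'$, which gives the first inequality. Lemma 2 gives $e^{tH}De^{tH^\top}\preceq e^{18\rho t}D$. Hence $V$ is invariant and $\|e^{tH}\|_V\le e^{9\rho t}$. Since $N\succeq\frac\nu2D$, the function $e^{tH}v$ is square integrable for every $v\in V$. So $H|_V$ is Hurwitz.

Let $R=e^{H/(9\rho)}|_V$, with eigenvalues $\mu_0,\dots,\mu_d$, where $d\le k$. We have $|\mu_i|<1$ and $\|R-\mu_iI\|_V\le4$. Newton interpolation and the Cayley–Hamilton theorem give
$$R^m=\sum_{j=0}^d\zeta^m[\mu_0,\dots,\mu_j]\prod_{i<j}(R-\mu_iI).$$
The divided difference $\zeta^m[\mu_0,\dots,\mu_j]$ is a sum of $\binom mj$ monomials in the $\mu_i$. Thus $\|R^m\|_V\le\sum_{j\le k}(4m)^j/j!$. Take $m=\lfloor9\rho t\rfloor$. The remaining time contributes a factor at most $3$. ∎

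### 3.2 Cascades

Fix gains $0<a_1\le a\le\gamma/10$ and $a_2=\dots=a_k=a$, and take $b=\mathbf e_0$, $c=\mathbf e_k$. Below, $\bar z_l$ is the average of coordinate $l$ over the two interacting agents, and $1\le l\le k$.

- In the *event-driven cascade*, both agents set $z_{i,l}^+=(1-a_l)\bar z_l+a_l\bar z_{l-1}$.
- In the *timed cascade*, they set $z_{i,l}^+=\bar z_l$, and $\dot z_{i,l}=\rho a_l(z_{i,l-1}-z_{i,l})$ between events.

Put $\iota=1$ in the first case and $\iota=0$ in the second. The following bound is proved in Appendix B.

**Proposition 1.** Both cascades are admissible. If $\delta=\sum_{l=1}^k1/(\rho a_l)\le1$, then
$$\mathcal E\le n(5a/\gamma)^{2k}+23\delta+7\iota a_1 .$$

### 3.3 The trade-off

Define
$$T_k=\min_{0\le j\le k}\,(2j+1)(n\rho)^{1/(2j+1)} .$$

**Theorem 1.** There are universal constants $C_1,C_2>0$ such that, for all $n\ge8$, $\rho\ge1$, $k\ge0$ and every network satisfying Assumption 1,
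$$C_1\min\Big\{1,\frac{T_k}\rho\Big\}\le\mathcal E_k^{\rm tm}\le C_2\min\Big\{1,\frac{T_k}{\gamma\rho}\Big\},$$
$$C_1\min\Big\{1,\frac{T_k}\rho+\frac1{\sqrt\rho}\Big\}\le\mathcal E_k^{\rm ev}\le C_2\min\Big\{1,\frac{T_k}{\gamma\rho}+\frac1{\sqrt\rho}\Big\}.$$

*Proof.* Fix an admissible algorithm and let
$$\varepsilon(t)=(\mathbf e_0-c)^\top e^{tH}u=e^{-t}-c^\top e^{tH}u .$$
We have $K\preceq\Pi$, $\nu\ge\frac34$, and $N\succeq\frac38uu^\top+\frac34\rho Juu^\top J^\top$. If $F=0$, then $\rho J=H+I$. So (4) and (5) give
$$\mathcal E\ge\frac{3n}8\,c^\top Dc+\frac38\int_0^\infty\varepsilon^2+\mathbf 1_{\{F=0\}}\,\frac3{4\rho}\int_0^\infty(\varepsilon'+\varepsilon)^2.\tag{6}$$
The first two terms cannot both vanish, so $\mathcal E>0$. For the lower bounds we may assume $\mathcal E\le1/192$.

By (6), some $t\le48\mathcal E\le\frac14$ has $|\varepsilon(t)|\le\frac14$, and hence $c^\top e^{tH}u\ge\frac12$. Put $X=1728\rho\mathcal E$. From (5) and (6),
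$$\frac14\le\frac{24\,\mathcal E}n\Big(\sum_{j\le k}\frac{X^j}{j!}\Big)^2 .$$
The sum is at most $2\max_{j\le k}(2X)^j/j!$. Therefore, for some $j\le k$,
$$n\rho\le X\,\frac{(2X)^{2j}}{(j!)^2}\le\Big(\frac{20X}{2j+1}\Big)^{2j+1}.$$
The last step uses $(2j+1)!\le12^j(j!)^2$ and $m!\ge(m/e)^m$. Thus $20X\ge T_k$, which is the first lower bound.

Suppose now that $F=0$. Then (6) gives $\int\varepsilon^2\le\frac83\mathcal E$ and $\int(\varepsilon')^2\le8\rho\mathcal E$. It also gives $|c^\top u|\le\frac12$, so
$$\tfrac14\le\varepsilon(0)^2=-2\int_0^\infty\varepsilon\varepsilon'\le10\sqrt\rho\,\mathcal E .$$
Combined with the first lower bound, this proves the second.

For the upper bounds, let $j$ attain the minimum in $T_k$. If $j=0$, the trivial estimate suffices. Otherwise use a cascade with $j$ stages and
$$a=\tfrac\gamma{10}(n\rho)^{-1/(2j+1)}.$$
Take $a_1=a$ in the timed case and $a_1=\min\{a,\rho^{-1/2}\}$ in the event-driven case. Then
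$$n(5a/\gamma)^{2j}\le T_k/\rho,\qquad\delta\le5T_k/(\gamma\rho)+\iota\rho^{-1/2}.$$
If $\delta\le1$, apply Proposition 1. If $\delta>1$, the trivial estimate again suffices. ∎

**Corollary 1.** Let $n\to\infty$ under Assumption 1, with $\gamma$ bounded away from $0$, $\rho/\ln n\to\infty$ and $\rho\le n^{O(1)}$. The smallest error of any algorithm, even nonlinear and with unlimited memory, is $\Theta(\ln n/\rho)$. Moreover, $\mathcal E_k^{\rm tm}$ has this order if and only if $k=\Omega(\ln n)$.

*Proof.* The lower bound for arbitrary algorithms is the propagation argument of [2, 3], which we recall. Fix an agent and look back over a time $t=\ln(n/2)/\rho$. The positions that can reach it by a chain of interactions in this window are dominated in number by a Yule process of rate $\rho$. Their expected number is thus at most $n/2$.

Any other position was replaced in the window with probability $1-e^{-t}$. Given the event times, its present value is then independent of the agent's estimate and of the other values, jointly. Hence $\mathcal E\ge\frac12(1-e^{-t})=\Omega(\ln n/\rho)$.

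If $k=\Omega(\ln n)$, choosing $j\asymp\ln n$ gives $T_k=O(\ln n)$. Conversely, $e^x\ge x^2/2$ gives $T_k\ge(\ln n)^2/(4k+2)$. Theorem 1 now yields both claims. ∎

**Remark 2.** The cascades need not know the mean of the distribution if a newcomer may copy its $k$ variables from a uniformly chosen other agent. With all variables initialized to the agent's own value at time $0$, they then commute with shifts of the values. Appendix B shows that Proposition 1 still holds.

## 4 Application to all-to-all gossip

For $k\ge1$ and $\theta>0$, define
$$\Phi_k(\theta)=1-\Big(\min_{\tau>0}\big[(1+\tau)^k+\theta(1+1/\tau)^{2k}\big]\Big)^{-1}.$$
This function increases from $0$ to $1$, and $\Phi_k(\theta)\sim(k+\frac12)(2\theta)^{1/(2k+1)}$ as $\theta\to0$.

**Theorem 2.** Consider all-to-all interactions. Fix $k\ge1$ and let $n,\rho\to\infty$.

(i) If $n/\rho^{k-1/2}\to\infty$, then
$$\mathcal E_k^{\rm ev}=(1+o(1))\,\Phi_k(\theta),\qquad\theta=\frac{2^kn}{\rho^{2k}} .$$

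(ii) If $n/\rho^{k-1/2}\to0$, then $\mathcal E_k^{\rm ev}=(1+o(1))\,\rho^{-1/2}$.

In particular, when $n\gg\rho^{2k}$, no admissible event-driven algorithm improves asymptotically on the trivial estimate.

The proof is in Appendix D. It reduces (i) to a scalar filtering problem. For a stable, strictly proper rational function $f(s)$, let $\|f\|$ be the $L^2(0,\infty)$ norm of its inverse Laplace transform. For $g\in\mathbb R$ and a real monic Hurwitz polynomial $q$ of degree $k$, put
$$\epsilon_{g,q}(s)=\frac1{s+1}\Big(1-\frac g{q(s)}\Big).$$

**Lemma 4.** The minimum of $\theta g^2+2\|\epsilon_{g,q}\|^2$ over such $g$ and $q$ is attained and equals $\Phi_k(\theta)$.

Appendix C proves this lemma and constructs a minimizer $(g,q)$. Write
$$q(s)=(s+1)^k+\sum_{l=1}^kq_l(s+1)^{k-l}.$$
For bounded $\theta$, the following algorithm attains (i). Newcomers start with all variables equal to zero. When $i$ meets $j$, it sets
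$$z_{i,1}^+=\bar z_1+x_j-\sum_{l=1}^kq_l\rho^{-l}\bar z_l,\qquad z_{i,l}^+=\bar z_l+\bar z_{l-1}\quad(2\le l\le k).\tag{7}$$
Its estimate is
$$y_i=g\rho^{-k}\sum_{l=1}^k(-1)^{k-l}\binom{k-1}{l-1}z_{i,l}.\tag{8}$$
Unlike in the cascade, each agent injects its *partner's* value, and all stages feed back into the first. The alternating signs in (8) cancel part of the local fluctuation of the last variable.

## 5 Conclusions

Matrix descriptors make it possible to optimize over algorithms as well as to analyze a given one. For anonymous linear time-invariant algorithms, they give the order of the optimal error on expanders for every memory size. For all-to-all event-driven gossip with fixed $k$, they give its exact asymptotics outside one crossover window.

We have not determined the constant in that window, the constants for timed algorithms, or the exact dependence on a poorly connected network. Our lower bounds do not cover nonlinear rules, coefficients that depend on time or on the partner, announced departures, or systems of varying size.

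## A Effect of events

### A.1 Proof of Lemma 1

The total event rate is finite and the jumps are affine with square-integrable terms. Derivatives of second moments are therefore obtained by summing expected jumps times rates, and adding the drift.

Let $m=\sum_iz_i$, so that $S=\frac1n\mathbb E\,mm^\top$. An interaction adds $J(z_i+z_j)$ to $m$. Summing over unordered pairs,
$$\sum W_{ij}(z_i+z_j)=m,\qquad\sum W_{ij}(z_i\pm z_j)(z_i\pm z_j)^\top=Z^\top(I\pm W)Z.\tag{9}$$
Interactions thus contribute $\rho(JS+SJ^\top+J\Sigma J^\top)$ to $\dot S$. A replacement adds $bx'-z_i$ to $m$, and replacements contribute $-2S+bb^\top+M$. The drift contributes $FS+SF^\top$. This proves (2).

In the all-to-all case, $\frac1n\mathbb E\,Z^\top(I-W)Z=D$. For $F=0$, (1) and (9) give
$$\dot M=\tfrac\rho2\big(P\Sigma P^\top+QDQ^\top-\Sigma-D\big)+bb^\top-M .$$
Now use $(n-1)D=nM-S$ and $\frac n2\Sigma=\frac{n-2}2D+S$ to get
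$$\dot D=\lambda_g\big(\nu(JD+DJ^\top+J\Sigma J^\top)+QDQ^\top-D\big)+bb^\top+M-2D .$$
Substituting $\Sigma=\nu D+\frac2nS$ gives (3). ∎

### A.2 Proof of Lemma 2

Fix $h\in\mathbb R^{k+1}$. Let $w=Zh$, $w'=ZJ^\top h$ and $\phi=w^\top Kw$. The principal submatrix of $K$ on $\{i,j\}$ has eigenvalues $\frac12(1-W_{ij})$ and $\frac12(1+W_{ij})-\frac2n$. Both are at least $\frac14$.

An interaction changes $w$ by a vector $\Delta$ supported on $\{i,j\}$, with $\Delta_i+\Delta_j=w_i'+w_j'$. It changes $\phi$ by
$$\Delta^\top K\Delta+2\Delta^\top Kw\ \ge\ \tfrac18|\Delta|^2-8\big((Kw)_i^2+(Kw)_j^2\big).$$
Here $|\Delta|^2\ge\frac12(w_i'+w_j')^2$. Use (9), $I+W\succeq2K$ and $K^2\preceq K$. The total contribution of interactions to the rate of change of $\phi$ is then at least $\frac\rho8w'^\top Kw'-8\rho\phi$.

A replacement at $i$ changes $\phi$ by at least $\frac14\Delta_i^2+2\Delta_i(Kw)_i\ge-4(Kw)_i^2$. Replacements therefore contribute at least $-4\phi$.

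The long-run average rate of change of $\mathbb E\phi$ is zero. Since $h$ is arbitrary,
$$FD+DF^\top+\tfrac\rho8JDJ^\top\preceq(8\rho+4)D .$$
Finally, $JD+DJ^\top\preceq\frac18JDJ^\top+8D$. Hence $HD+DH^\top\preceq(16\rho+2)D\preceq18\rho D$. ∎

## B Upper bound for the cascades

*Proof of Proposition 1.* Every variable is a combination of values whose weights are nonnegative, sum to at most $1$, and depend only on the event history. So its second moment is at most $1$, and the cascade is admissible.

Let $v_l=Z\mathbf e_l$, $m_l=\mathbf 1^\top v_l/\sqrt n$ and $\delta_l=1/(\rho a_l)$. Put
$$d_l=\langle|\Pi v_l|^2\rangle\le n,\qquad r_l=\langle(m_l-m_{l-1})^2\rangle,\qquad r=\sum_{l\ge1}r_l,\qquad S^*=\max_lS_{ll}.$$

*Disagreement.* After an event, $|\Pi v_l|^2$ is at most the sum of squared deviations from the mean before the event. After an event-driven interaction, both agents deviate from that mean by $\frac12(p_i+p_j)$, where
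$$p=(1-a_l)\Pi v_l+a_l\Pi v_{l-1}+a_l(m_{l-1}-m_l)\mathbf 1/\sqrt n .$$
Interactions therefore change $|\Pi v_l|^2$ at a rate at most $\rho$ times
$$\tfrac12p^\top(I+W)p-|\Pi v_l|^2\le-\tfrac\gamma2|\Pi v_l|^2+2a_l|\Pi v_l||\Pi v_{l-1}|+a_l^2|\Pi v_{l-1}|^2+a_l^2(m_l-m_{l-1})^2 .$$
In the timed cascade, interactions give at most the first term on the right and the drift at most the second. Replacements contribute a rate at most $m_l^2$. Average over time and use $2a_l\sqrt{d_ld_{l-1}}\le\frac\gamma4d_l+\frac4\gamma a_l^2d_{l-1}$. This gives
$$d_l\le\frac{20a_l^2}{\gamma^2}\,d_{l-1}+\frac4\gamma\Big(a_l^2r_l+\frac{S_{ll}}\rho\Big).\tag{10}$$
Below we weaken the first coefficient to $(5a_l/\gamma)^2\le\frac14$, and replace $d_0$ by $n$.

*Means.* In both cascades, $\mathbf e_l^\top H=\rho a_l(\mathbf e_{l-1}-\mathbf e_l)^\top-\mathbf e_l^\top$. The $(l,l)$ entry of (2) reads
$$0=\rho a_l(S_{l-1,l-1}-S_{ll}-r_l)-2S_{ll}+N_{ll},$$
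where $N_{ll}\le1+\frac{2\iota\rho a_l^2}n(r_l+2d_l+2d_{l-1})$. Hence, with one $\delta_l$ to spare,
$$S_{ll}+\tfrac12r_l\le S_{l-1,l-1}+2\delta_l+\frac{4\iota a_l}n(d_l+d_{l-1}).\tag{11}$$
The $(l,0)$ entry reads $0=\rho a_l(S_{l-1,0}-S_{l0})-2S_{l0}+M_{l0}$. Since $2|S_{l0}|\le S_{ll}+1$ and $M_{l0}\ge-1$,
$$S_{l0}\ge S_{l-1,0}-\delta_l(S^*+2).\tag{12}$$

*Combining the bounds.* Summing (10) and using $k/\rho\le a\delta$ gives
$$\sum_{l\ge1}d_l\le34(a_1/\gamma)^2n+r+\delta S^* .$$
Consequently,
$$\sum_{l\ge1}\frac{4a_l}n(d_l+d_{l-1})\le4a_1+\frac{8a}n\sum_{l\ge1}d_l\le7a_1+\frac{r+\delta S^*}{10}.$$
By (11), for every $l$,
$$S_{ll}+\tfrac12\sum_{i\le l}r_i\le B:=1+2\delta+7\iota a_1+\frac{r+\delta S^*}{10}.$$
So $S^*\le B$ and $r\le2B$. This implies $B\le3.7+0.3B$, and thus $S^*\le6$. Taking $l=k$ gives $S_{kk}+\frac25r\le1+3\delta+7\iota a_1$, while (12) gives $S_{k0}\ge1-8\delta$. Therefore
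$$\langle(m_k-m_0)^2\rangle+\tfrac25r\le19\delta+7\iota a_1.\tag{13}$$
Iterating (10) yields
$$d_l\le n(5a/\gamma)^{2l}+\frac{4a^2}\gamma\,r+\frac{32}{\gamma\rho}.\tag{14}$$
Now $4a^2/\gamma\le\frac25$ and $\delta\ge10/(\gamma\rho)$. Since $\mathcal E=d_k+\langle(m_k-m_0)^2\rangle$, the proposition follows. ∎

In the variant of Remark 2, only the replacement terms change. Their contribution to the rate of change of $\mathbb E|\Pi v_l|^2$ is at most $0$. Their contribution to $\dot S_{ll}$ is at most $2$, and to $\dot S_{l0}$ at least $-S_{l0}-1$. The last two bounds use that the expected product of any two coordinates of any agents lies in $[0,1]$. Thus (10)–(12) still hold, and so does the proposition.

## C The filtering problem

### C.1 Proof of Lemma 4

Consider the functions of time whose Laplace transforms are $p/((s+1)q)$ with $\deg p\le k$. This space is closed under differentiation. Apply Gram–Schmidt to $p=1,s,\dots,s^k$ to obtain an orthonormal basis $\varphi=(\varphi_0,\dots,\varphi_k)^\top$. Then $\varphi(0)=\beta\mathbf e_k$ with $\beta>0$.

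Write $\varphi'=A\varphi$. For $j<k$, the function $\varphi_j'$ lies in the span of $\varphi_0,\dots,\varphi_{j+1}$, with a coefficient $\alpha_{j+1}>0$ on the last one. Integration by parts gives $A+A^\top=-\beta^2\mathbf e_k\mathbf e_k^\top$. So the only nonzero entries of $A$ are
$$A_{j-1,j}=\alpha_j,\qquad A_{j,j-1}=-\alpha_j,\qquad A_{kk}=-\beta^2/2.\tag{15}$$
The transform of $\varphi_0$ is $\kappa/((s+1)q)$, where $\kappa=\varphi_0^{(k)}(0)=\beta\alpha_1\cdots\alpha_k$.

Expand $\sqrt2e^{-t}=\psi^\top\varphi(t)$. Then $|\psi|=1$ and $\psi^\top A=-\psi^\top$. Also $\psi_0=\kappa/(\sqrt2\,q(1))>0$. Let $t_j=\psi_0^2+\dots+\psi_j^2$. Multiply component $i$ of $\psi^\top A=-\psi^\top$ by $\psi_i$ and sum over $i<j$. Together with evaluation of the expansion at time $0$, this gives
$$\alpha_j\psi_{j-1}\psi_j=t_{j-1}\quad(1\le j\le k),\qquad\beta\psi_k=\sqrt2.\tag{16}$$
So all $\psi_j$ are positive. With $\tau_j=\psi_j^2/t_{j-1}$, we obtain
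$$\psi_0^{-2}=\prod_{j=1}^k(1+\tau_j),\qquad\kappa=\sqrt2\,\psi_0\prod_{j=1}^k(1+1/\tau_j).$$

Write $g=\kappa\xi/\sqrt2$. The objective becomes $1-2\xi\psi_0+\xi^2(1+\theta\kappa^2/2)$. Its minimum over $\xi$ is
$$1-\Big(\prod_j(1+\tau_j)+\theta\prod_j(1+1/\tau_j)^2\Big)^{-1}.$$
The functions $x\mapsto\ln(1+e^{\pm x})$ are convex. Replacing the $\tau_j$ by their geometric mean therefore increases neither product. This proves the lower bound $\Phi_k(\theta)$.

Conversely, let $\tau$ attain the minimum in the definition of $\Phi_k$. Put $t_j=(1+\tau)^{j-k}$, which determines $\psi>0$, and define $A$ by (15) and (16). An eigenvector of $A$ whose eigenvalue has nonnegative real part must have last coordinate zero. By the tridiagonal structure it then vanishes, so $A$ is Hurwitz.

Equations (16) imply $\psi^\top A=-\psi^\top$. Hence $q(s)=\det(sI-A)/(s+1)$ is a monic Hurwitz polynomial. The components of $\beta e^{tA}\mathbf e_k$ are orthonormal, by the Lyapunov equation $A+A^\top=-\beta^2\mathbf e_k\mathbf e_k^\top$. The computation above applies to them with all $\tau_j=\tau$. The minimum is attained at $\xi=\psi_0/(1+\theta\kappa^2/2)$. ∎

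### C.2 Two estimates

By the Cauchy–Schwarz inequality,
$$|f(s)|\le\|f\|/\sqrt{2s}\qquad(s>0).\tag{17}$$

Suppose that $k$ is fixed, $\omega\ge1$, and all roots of $q$ are $O(\omega)$. Then
$$\big\|g(s+1)^{l-1}/q\big\|=O(\omega^l)\,\|\epsilon_{g,q}\|\qquad(1\le l\le k).\tag{18}$$
Indeed, by (15) the first two elementary symmetric functions of the eigenvalues of $A$ are $-\beta^2/2$ and $\sum_j\alpha_j^2$. So $\|A\|=O(\omega)$. Applying $\frac d{dt}+1$ a total of $l$ times sends $\epsilon_{g,q}$ to $-g(s+1)^{l-1}/q$, which proves (18).

## D Proof of Theorem 2

For part (i), write $\Phi=\Phi_k(\theta)$ and $\omega=1/\Phi$. By passing to subsequences, we may assume that $\theta\to\infty$ or that $\theta$ is bounded. In the second case, $\Phi$ is bounded away from $1$, and
$$\theta\asymp\omega^{-(2k+1)},\qquad\omega=o(\sqrt\rho).\tag{19}$$
The last relation is the hypothesis $n\gg\rho^{k-1/2}$. Implicit constants depend only on $k$ and, in the second case, on a bound for $\theta$.

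### D.1 Lower bound in (i)

It suffices to consider admissible algorithms with $\mathcal E\le\Phi$. Equation (3) gives
$$\lambda_g\tilde PD\tilde P^\top+bb^\top\preceq(2\lambda_g+2)D .$$
Hence $b\in V$, and
$$\|I+\nu J\|_V\le\sqrt2+o(1),\qquad\|J\|_V=O(1),\qquad|b|_V=O(\sqrt\rho).\tag{20}$$
In this subsection, $H$ and $J$ are restricted to $V$. Put $\eta=\sqrt{c^\top Dc}$ and $f_v(s)=c^\top(sI-H)^{-1}v$. Since $N\succeq bb^\top+(1-\frac1n)uu^\top$, (4) and (5) yield
$$\mathcal E\ge\big(1-\tfrac1n\big)\Big(n\eta^2+\big\|\tfrac1{s+1}-f_u\big\|^2+\big\|\tfrac1{s+1}-f_b\big\|^2\Big).\tag{21}$$
In particular, $\eta\rho^k=O(\sqrt{\Phi/\theta})$.

*Step 1: form of the transfer functions.* Let $\dim V=d+1\le k+1$. The functional $\mathbf e_0^\top$ is nonzero on $V$ and satisfies $\mathbf e_0^\top J=0$. Thus $\det(sI-H)=(s+1)q(s)$, with $q$ monic and Hurwitz of degree $d$.

The adjugate $\operatorname{adj}(-J)$ has the form $w\mathbf e_0^\top$. Indeed, it vanishes unless $J$ has rank $d$, and in that case its rows lie in the one-dimensional left kernel of $J$. Since $\mathbf e_0^\top u=\mathbf e_0^\top b=1$, the number
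$$g=\rho^dc^\top\operatorname{adj}(-J)\,v=O(\eta\rho^d)$$
is the same for $v=u$ and $v=b$. Expand the adjugate of $(s+1)I-\rho J$ and use (20). For both choices of $v$,
$$f_v=\frac{p_v}{(s+1)q},\qquad p_v(s)=g+\sum_{l=1}^dp_{v,l}(s+1)^l,\qquad p_{v,l}=O(\eta\rho^{d-l+1/2}).\tag{22}$$

If $\theta\to\infty$, then $\eta\rho^k\to0$. Since $q(1)\ge1$, we get $f_v(1)\to0$. By (17) at $s=1$, both squared norms in (21) are at least $\frac12-o(1)$. So $\mathcal E\ge1-o(1)$, as required. Assume from now on that $\theta$ is bounded, so that $\eta\rho^k=O(\omega^k)$.

*Step 2: there are $k$ slow poles.* By (21), one of the two squared norms is at most $(1+o(1))\Phi/2$. For the corresponding $v$, (17) at $s=\omega$ gives
$$\frac{p_v(\omega)}{q(\omega)}\ge1-(1+o(1))\frac{1+\Phi}2,\tag{23}$$
which is bounded away from $0$. By (19) and (22), $p_v(\omega)=g+o(\eta\rho^d)$. Every root of $q$ is at distance at least $\omega$ from the point $\omega$. Hence
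$$\omega^d\le q(\omega)=O(\eta\rho^d)=O(\omega^k\rho^{d-k}).$$
Since $\rho/\omega\to\infty$, eventually $d=k$. It also follows that all roots of $q$ are $O(\omega)$, and that $g\asymp\omega^k$.

*Step 3: the zeros do not help.* We now have $p_{v,l}=O(g\rho^{1/2-l})$. By (18) and (19), for both choices of $v$,
$$\Big\|f_v-\frac g{(s+1)q}\Big\|\le\sum_{l=1}^kO(\rho^{1/2-l}\omega^l)\,\|\epsilon_{g,q}\|=o(\|\epsilon_{g,q}\|).$$
Thus both squared norms in (21) equal $(1+o(1))\|\epsilon_{g,q}\|^2$.

*Step 4: the gain costs disagreement.* By Step 2, the eigenvalues of $J$ are $O(\omega/\rho)$ and tend to $0$. Write $J$ in an orthonormal basis of $V$. By (20) these matrices are bounded, and every limit point $J_*$ is nilpotent with $\|I+J_*\|\le\sqrt2$.

Put $J_*$ in strictly upper triangular form by an orthogonal change of basis. For each superdiagonal entry $\alpha$, the block $\begin{pmatrix}1&\alpha\\0&1\end{pmatrix}$ of $I+J_*$ has norm at most $\sqrt2$. This means $|\alpha|\le1/\sqrt2$. The matrix $\operatorname{adj}(-J_*)=J_*^k$ has at most one nonzero entry, the product of these $k$ numbers. Therefore
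$$g^2\le(1+o(1))\,2^{-k}\rho^{2k}\eta^2,\qquad\text{that is,}\qquad n\eta^2\ge(1-o(1))\,\theta g^2 .$$

Inserting Steps 3 and 4 into (21) and applying Lemma 4 gives $\mathcal E\ge(1-o(1))\Phi$. ∎

### D.2 Upper bound in (i)

If $\theta\to\infty$, the trivial estimate suffices. Otherwise let $(g,q)$ be the minimizer in Lemma 4, and write $\epsilon=\epsilon_{g,q}$. Then $g=O(\omega^k)$ and $2\|\epsilon\|^2\le\Phi$. As in (23), $g/q(\omega)\ge(1-\Phi)/2$. So $g\asymp\omega^k$, the roots of $q$ are $O(\omega)$, and $q_l=O(\omega^l)$.

Let $L$ be the shift, with $L\mathbf e_{l-1}=\mathbf e_l$ and $L\mathbf e_k=0$. Put $w=\mathbf e_0-\mathbf e_1$. The algorithm (7)–(8) has
$$J=L-\mathbf e_1\sum_{l\ge1}q_l\rho^{-l}\mathbf e_l^\top,\qquad Q=w\mathbf e_0^\top,\qquad b=\mathbf e_0,\qquad c=g\rho^{-k}c_*,$$
where $c_*$ is the vector of signed binomial coefficients in (8).

*Rescaling.* Let $\ell=\rho/\omega$ and $\Lambda=\operatorname{diag}(1,\ell,\dots,\ell^k)$. The matrix
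$$\hat J=\ell\Lambda^{-1}J\Lambda=L-\mathbf e_1\sum_{l\ge1}q_l\omega^{-l}\mathbf e_l^\top$$
is bounded. Put $\hat H=\omega\hat J-I$ and $\hat S=\Lambda^{-1}S\Lambda^{-1}$. Put also
$$\hat c=\Lambda(c-\mathbf e_0)=-\mathbf e_0+g\omega^{-k}\mathbf e_k+\sum_{0<l<k}O(1/\ell)\,\mathbf e_l .$$

The characteristic polynomial of $\hat H$ is $(s+1)q$. Row $0$ of $(sI-\hat H)^{-1}$ is $\mathbf e_0^\top/(s+1)$, and the $(l,0)$ entry is $\omega^l(s+1)^{k-l-1}/q$ for $l\ge1$. The remaining block is the resolvent of a $k\times k$ matrix with characteristic polynomial $q$.

Hence every entry other than $(0,0)$ and $(k,0)$ is a bounded combination of the functions $\omega^{k-l}(s+1)^{l-1}/q$, $1\le l\le k$. By (18), each such entry has norm $O(\sqrt\Phi)$. The two exceptional entries have norm $O(1)$, and they contribute exactly $-\epsilon$ to $\hat c^\top(sI-\hat H)^{-1}\mathbf e_0$. Therefore
$$\int_0^\infty\|e^{t\hat H}\|^2dt=O(1),\qquad\int_0^\infty|\hat c^\top e^{t\hat H}|^2dt=O(\Phi),\qquad\int_0^\infty(\hat c^\top e^{t\hat H}\mathbf e_0)^2dt=\|\epsilon\|^2+o(\Phi).\tag{24}$$

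*Stability.* Consider the time-dependent descriptors. Since $D_{00}=1$, Lemma 1 becomes
$$\begin{aligned}\tfrac d{dt}\hat S&=\hat H\hat S+\hat S\hat H^\top+2\mathbf e_0\mathbf e_0^\top+R_1,\\ \lambda_g^{-1}\tfrac d{dt}D&=(I+L)D(I+L)^\top-2D+ww^\top+R_2,\end{aligned}\tag{25}$$
where $\|R_1\|+\|R_2\|\le o(1)(\|\hat S\|+\|D\|)$ uniformly in time. For $R_1$, this follows from
$$\Lambda^{-1}J=\ell^{-1}\hat J\Lambda^{-1},\qquad\rho/\ell^2=\omega^2/\rho\to0,\qquad\Lambda^{-1}D\Lambda^{-1}=\mathbf e_0\mathbf e_0^\top+O(\|D\|/\ell),$$
and $n\to\infty$. For $R_2$, we use $\tilde P\to I+L$ and $\ell^{2k}/n=O(\omega)$. The latter gives
$$\|JSJ^\top\|/n=O(\omega/\ell^2)\|\hat S\|,\qquad\|S\|/(n\lambda_g)=O(\omega/\rho)\|\hat S\| .$$

The operator $X\mapsto(I+L)X(I+L)^\top-2X$ is fixed, and its only eigenvalue is $-1$. Let $U(t)$ be the maximum of $\|\hat S\|+\|D\|$ on $[0,t]$. Variation of constants in (25), with the first bound in (24), gives $U(t)\le U_0+o(1)U(t)$ for a finite $U_0$ independent of $t$. So the algorithm is eventually admissible.

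*Error.* The time averages satisfy (25) with zero left-hand sides. The same estimate then gives $\|\hat S\|+\|D\|=O(1)$, so $R_1,R_2\to0$. By (24),
$$(c-\mathbf e_0)^\top S(c-\mathbf e_0)=\hat c^\top\hat S\hat c=2\|\epsilon\|^2+o(\Phi).$$
Solving the second equation in (25) gives
$$c_*^\top Dc_*\to\sum_{m\ge0}2^{-m-1}\big(c_*^\top(I+L)^mw\big)^2 .$$
To evaluate this sum, note that coordinate $l\ge1$ of $\sum_m\zeta^m(I+L)^mw$ equals
$$\frac1{1-\zeta}\Big(\frac\zeta{1-\zeta}\Big)^{l-1}\frac{2\zeta-1}{1-\zeta}.$$
By the binomial theorem,
$$\sum_{m\ge0}\zeta^m\,c_*^\top(I+L)^mw=\frac1{1-\zeta}\Big(\frac{2\zeta-1}{1-\zeta}\Big)^k .$$
On the circle $|\zeta|=2^{-1/2}$ we have $|2\zeta-1|=\sqrt2\,|1-\zeta|$. Parseval's identity then gives $c_*^\top Dc_*\to2^k$. Hence $(n-1)c^\top Dc=(1+o(1))\theta g^2$, and (4) yields $\mathcal E=(1+o(1))\Phi$. ∎

### D.3 Proof of (ii)

*Lower bound.* We may assume $\mathcal E\le1$. Define $\varepsilon$ as in the proof of Theorem 1. Then $\varepsilon(0)=1-c^\top u=1-o(1)$, because $(c^\top u)^2\le\mathcal E/(n-1)$. In the all-to-all case, $N\succeq\nu(uu^\top+\rho Juu^\top J^\top)$. So
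$$\mathcal E\ge\nu\int_0^\infty\Big(\varepsilon^2+\frac{(\varepsilon'+\varepsilon)^2}\rho\Big)\ge\nu\,\varepsilon(0)^2\big(\rho^{-1/2}-\rho^{-1}\big).$$
Here we used $\varepsilon^2+(\varepsilon')^2/\rho\ge-2\varepsilon\varepsilon'/\sqrt\rho$ and $-2\int\varepsilon\varepsilon'=\varepsilon(0)^2$.

*Upper bound.* Choose $\chi\to\infty$ so slowly that $\chi^4\le\rho$ and $n\chi^{2k}=o(\rho^{k-1/2})$. Use the event-driven cascade with $a_1=\rho^{-1/2}$ and $a=\chi\rho^{-1/2}$, but initialize with $b=\mathbf e_0+\mathbf e_1$. Here $\gamma=1$.

In Appendix B, the new initialization affects only the inequalities for $l=1$. It adds $4n/\rho=4na_1^2$ in (10), which is absorbed when the coefficient $20$ is weakened to $25$. It adds $1$ to $N_{11}$, which is absorbed by the spare $\delta_1$ in (11). It adds $1$ to $N_{10}$, which preserves (12). So (13) and (14) remain valid, and they give
$$r=O(\rho^{-1/2}),\qquad d_k=o(\rho^{-1/2}),\qquad d_l/n=O(a^2)\quad(l\ge1).$$

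Let $h_l=\mathbf e_l-\mathbf e_{l-1}$, with the convention $h_0=0$, $a_0=0$. Then $h_l^\top J=-a_lh_l^\top+a_{l-1}h_{l-1}^\top$, and (2) gives
$$2(\rho a_l+1)\,r_l=2\rho a_{l-1}\,h_{l-1}^\top Sh_l+h_l^\top Nh_l .$$
For $l=1$ we have $h_1^\top b=0$, while $h_1^\top\Sigma h_1$ and $h_1^\top Mh_1$ tend to $1$. So $h_1^\top Nh_1\to2$ and $r_1=(1+o(1))\rho^{-1/2}$.

For $l\ge2$ we have $h_l^\top\Sigma h_l=O(a^2+r)=O(\rho^{-1/2})$. Since $\rho a^2\le\sqrt\rho$, it follows that $h_l^\top Nh_l=O(1)$. By the Cauchy–Schwarz inequality and induction,
$$r_l\le(a_{l-1}/a)^2\,r_{l-1}+O\big(1/(\rho a)\big)=o(\rho^{-1/2}).$$
Therefore $\mathcal E\le d_k+\big(\sum_l\sqrt{r_l}\big)^2=(1+o(1))\rho^{-1/2}$. ∎
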